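# Optimistic Rates under an Arbitrary Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a non-negative $H$-smooth loss, Srebro, Sridharan and Tewari bounded the excess risk by $\widetilde O(H\mathcal R_n^2+\sqrt{HL^*}\,\mathcal R_n)$, where $\mathcal R_n$ is the worst-case Rademacher complexity. They asked for a version that depends on the distribution. For every class and every input distribution, we determine the smallest quantity that can replace $\mathcal R_n$, up to powers of $\log n$. Contrary to their conjecture, the expected Rademacher complexity does not suffice, even for bounded Lipschitz losses. For uniform convergence, the answer is the expected Rademacher complexity under the worst reweighting of the distribution. For arbitrary learners, it is the worst-case complexity of the best $L_2$ approximation of the class. Thus any optimistic rate, obtained by any method under any distribution, also follows from the worst-case theorem applied to a surrogate class. As an application, we prove the conjectured rate for all linear classes under all log-concave distributions.

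## 1 Introduction

Let $\mathcal H$ be a class of real functions on $\mathcal X$. Let $\phi(t,y)\ge0$ be a loss that is $H$-smooth, meaning that its derivative in $t$ is $H$-Lipschitz. For an i.i.d. sample whose inputs have law $P$, write
$$L(h)=\mathbb E\,\phi(h(x),y),\qquad \hat L(h)=\frac1n\sum_{i=1}^n\phi(h(x_i),y_i),\qquad L^*=\inf_{h\in\mathcal H}L(h).$$
Srebro, Sridharan and Tewari [1] showed that the empirical risk minimizer (ERM) $\hat h$ has the *optimistic rate*
$$L(\hat h)\le L^*+\widetilde O\big(\sqrt{HL^*}\,\mathcal R_n+H\mathcal R_n^2\big).\tag{1}$$
When $\mathcal R_n$ decays as $n^{-1/2}$, this is a $1/n$ rate in the separable case $L^*=0$.

The quantity $\mathcal R_n$ in (1) is a supremum over all samples, so it ignores $P$. It is typically infinite for unbounded inputs. The classical bound for Lipschitz losses [2] needs only the *expected* Rademacher complexity $\bar{\mathcal R}_n$. The squared loss is known not to allow this substitution in (1) [3]. The paper [1] closes with the conjecture that a smooth loss does allow it if it is also Lipschitz or bounded.

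The conjecture is false. In Section 3 it fails for every learner on trace-norm matrix completion, the example that motivated it. This leaves two questions.

The first is which property of $(\mathcal H,P)$ makes ERM optimistic. We show that one should multiply the random signs by weights:
$$\mathcal T_n(\mathcal H,P)=\sup_{\mathbb Ea^2\le1}\ \mathbb E\sup_{h\in\mathcal H}\frac1n\sum_{i=1}^n\sigma_ia_ih(x_i).\tag{2}$$
Here the pairs $(a_i,x_i)$ are i.i.d. with $x_i\sim P$, and their joint law is fixed before the sample is drawn. We call $\mathcal T_n$ the *tilted* Rademacher complexity. It lies between $\bar{\mathcal R}_n$ and $3\mathcal R_n$. In Section 2 we prove
$$\mathbb EL(\hat h)\le L^*+O\big(\sqrt{HL^*}\,\mathcal T_n\log^{3/2}n+H\,\mathcal T_n^2\log^3n\big).\tag{3}$$
The logarithms are those of [1], and no boundedness, convexity or tail condition is needed. The underlying uniform bound cannot hold with anything smaller than a constant times $\mathcal T_n$, for any class and any $P$.

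The second question is when *any* learner is optimistic, even one that knows $P$ and predicts outside $\mathcal H$. In Section 4 we show that the answer is given by
$$\mathcal K_n(\mathcal H,P)=\inf_{\mathcal H'\text{ finite}}\Big\{\mathcal R_n(\mathcal H')+\sup_{h\in\mathcal H}\min_{h'\in\mathcal H'}\|h-h'\|_{L_2(P)}\Big\}.\tag{4}$$
It is easy to see that ERM over a near-optimal $\mathcal H'$ attains (1) with $\mathcal K_n$ in place of $\mathcal R_n$. Our result is the converse. From any learner that is fast in the separable case, for one fixed convex loss, we construct such a class $\mathcal H'$. A fast separable rate for that loss therefore implies optimistic rates for all smooth losses at all noise levels.

Section 5 derives data-dependent bounds and treats log-concave distributions. The appendices contain the two tools behind these results, a boosting lemma and a lemma on adversarially selected subsamples.

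## 2 Empirical Risk Minimization under an Arbitrary Distribution

Throughout, $n\ge2$ and $\Lambda=\log(en)$, and $C$ denotes an absolute constant that may change between occurrences. Classes are countable, as usual, to avoid questions of measurability. If an empirical minimum is not attained, an approximate minimizer can be used. We write $Pf$ and $P_nf$ for population and sample means.

Let $\mathcal F$ be a class of functions of $z\sim P$. A *weight* is a non-negative random variable $a$ defined jointly with $z$. A *subpopulation* is an event $B$ defined jointly with $z$. Both may use auxiliary randomness. For i.i.d. copies $(a_i,z_i)$ and independent uniform signs $\sigma_i$, set
$$\bar{\mathcal R}_n(a\mathcal F)=\mathbb E\,\mathbb E_\sigma\sup_{f\in\mathcal F}\frac1n\sum_i\sigma_ia_if(z_i),\qquad \hat{\mathcal T}_n(\mathcal F)=\sup_{\sum_i\alpha_i^2\le n}\mathbb E_\sigma\sup_{f\in\mathcal F}\frac1n\sum_i\sigma_i\alpha_if(z_i).$$
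Thus $\bar{\mathcal R}_n$ is the case $a=1$, and $\mathcal T_n=\sup_{\mathbb Ea^2\le1}\bar{\mathcal R}_n(a\mathcal F)$. The worst-case complexity $\mathcal R_n$ takes $a=1$ and a supremum over $z_1,\dots,z_n$. We use no absolute values in these definitions, so adding a fixed function to the class changes none of them.

We use three standard facts [4, 5].

* *Symmetrization.* $\mathbb E\sup_f\pm(P-P_n)f\le2\bar{\mathcal R}_n(\mathcal F)$.
* *Contraction.* If $\varphi_i$ is $\alpha_i$-Lipschitz, then $\mathbb E_\sigma\sup_f\sum_i\sigma_i\varphi_i(f(z_i))\le\mathbb E_\sigma\sup_f\sum_i\sigma_i\alpha_if(z_i)$. In particular, $\bar{\mathcal R}_n(a\mathcal F)$ is monotone in $a$.
* *Bousquet's inequality.* Suppose $0\le f\le b$ and $\operatorname{Var}f\le v$ for all $f$. With probability at least $1-e^{-s}$, the variable $Z=\sup_f\pm(P-P_n)f$ satisfies $Z\le2\mathbb EZ+\sqrt{2vs/n}+2bs/n$.

**Lemma 2.1.** *For every class $\mathcal F$:*

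*(i) $\bar{\mathcal R}_n\le\mathcal T_n\le(\mathbb E\hat{\mathcal T}_n^2)^{1/2}$, and $\hat{\mathcal T}_n\le3\mathcal R_n$.*

*(ii) Let $\Delta(z)=\sup_{f,f'}(f(z)-f'(z))$. If $\rho>0$ and $\rho\ge\mathcal T_n$, then $\mathbb E[\Delta^2\mathbf 1\{\Delta>6\sqrt n\rho\}]\le36\rho^2$.*

*Proof.* (i) The first two inequalities follow from the definition and Cauchy–Schwarz. For the last, repeat $z_i$ exactly $k_i=\lceil\alpha_i^2\rceil$ times, which gives at most $2n$ points. A sum of $k$ signs has mean absolute value at least $\sqrt{k/2}$. Conditioning on the signs of these sums and using Jensen's inequality and contraction gives $\hat{\mathcal T}_n\le2\sqrt2\,\mathcal R_n$.

(ii) Let $P(B)\le1/n$ and let $a$ vanish outside $B$. Keeping only the samples with exactly one point in $B$ gives
$$\bar{\mathcal R}_n(a\mathcal F)\ge\tfrac12(1-1/n)^{n-1}\,\mathbb E[a\Delta]\ge\tfrac16\mathbb E[a\Delta].$$
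By duality, $\mathbb E[\Delta^2\mathbf 1_B]\le36\rho^2$. The event $\{\Delta>6\sqrt n\rho\}$ has probability less than $1/n$, since a part of it of probability exactly $1/n$ would violate this bound. So the bound applies to it. ∎

To see why weights should matter, note that a smooth loss is steep only where it is large. A predictor with small risk can have a large loss only on a small subpopulation. Its generalization should therefore depend on the complexity of the class on that subpopulation, and (2) gives
$$\bar{\mathcal R}_n(\mathbf 1_B\mathcal H)\le\mathcal T_n\sqrt{P(B)}.\tag{5}$$
The difficulty is that the relevant $B$ depends on the predictor, and hence on the sample, whereas (5) concerns a fixed $B$. The next theorem shows that this costs only logarithms.

**Theorem 1.** *Let $\phi$ be non-negative and $H$-smooth, let $L^*<\infty$, and put $\rho=\sqrt H\,\mathcal T_n(\mathcal H,P)<\infty$.*

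*(a) For every $\lambda\in(0,1]$ and either sign,*
$$\mathbb E\sup_{h\in\mathcal H}\Big[\pm\big(L(h)-\hat L(h)\big)-\lambda L(h)\Big]\le\frac{C\Lambda^3\rho^2}{\lambda}.$$

*(b) Every ERM satisfies $\mathbb EL(\hat h)\le L^*+C(\Lambda^{3/2}\rho\sqrt{L^*}+\Lambda^3\rho^2)$.*

*(c) Suppose $\phi\le b$, and put $\eta=\Lambda^{3/2}\rho+\sqrt{b\log(2\Lambda/\delta)/n}$. With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*
$$L(h)\le\hat L(h)+C\Big(\eta\sqrt{\hat L(h)}+\eta^2\Big).$$

Part (b) is a bound in expectation that does not involve $\sup\phi$, as anticipated in [1]. When the loss is bounded, very small subpopulations can be ignored.

**Theorem 2.** *Suppose in addition that $\phi\le b$. The conclusions of Theorem 1 hold for any $\rho\ge\sqrt{b/n}$ such that*
$$\sqrt H\,\bar{\mathcal R}_n(\mathbf 1_B\mathcal H)\le\rho\sqrt{P(B)}\qquad\text{whenever }P(B)\ge\rho^2/b,$$
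*whether or not $\mathcal T_n$ is finite.*

The choice $\rho^2=\sqrt{Hb}\,\bar{\mathcal R}_n+b/n$ is always admissible. In the separable case, Theorem 2 therefore contains both the classical slow rate and the fast rate (1), up to logarithms.

Both theorems rest on the following lemma, which treats a single level of the loss.

**Lemma 2.2.** *Let $\mathcal V$ be a finite class on a finite probability space. Let $k\ge1$ satisfy*
$$\bar{\mathcal R}_n(\mathbf 1_B\mathcal V)\le\sqrt{kP(B)/n}\qquad\text{whenever }P(B)\ge k/n.\tag{6}$$
*Let $\psi:\mathbb R\to[0,1]$ be $1$-Lipschitz and vanish on $(-\infty,2]$. Then for $\lambda\in(0,1]$ and either sign,*
$$\mathbb E\sup_{v\in\mathcal V}\big[\pm(P-P_n)\psi(v)-\lambda P(v>0)\big]\le\frac{Ck\Lambda^2}{\lambda n}.$$

*Outline of the proof.* The details are in Appendix B. There are three steps.

1. By boosting, we approximate the region where $v$ is large by a set $A$ whose description costs $O(k\Lambda^2)$ bits. The approximation is accurate under $P$.
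2. Inside a fixed $A$, condition (6) applies, with enough concentration to pay for the description.
3. Outside $A$, the function $v$ is large only on a set of tiny probability, but that set might contain many sample points. We show that such points would be close to an i.i.d. sample from a fixed subpopulation, which contradicts (6).

**Proof of Theorems 1 and 2.** In this proof $P$ is the law of $z=(x,y)$. Let $\mathcal U$ consist of the functions $u(z)=\sqrt{\phi(h(x),y)}$. Since $|\phi'|\le\sqrt{4H\phi}$ [1, Lemma 2.1], the function $\sqrt\phi$ is $\sqrt H$-Lipschitz. By contraction, $\mathcal T_n(\mathcal U)\le\rho$ in Theorem 1, and then $\mathcal U\subset L_2(P)$ by Lemma 2.1(ii). In Theorem 2, $\bar{\mathcal R}_n(\mathbf 1_B\mathcal U)\le\rho\sqrt{P(B)}$ for the stated $B$. Increasing $\rho$ slightly, we may assume $\rho>0$.

*Reduction to the finite case.* For (a), monotone convergence lets us take $\mathcal U$ finite. Next replace each $u$ by its conditional expectation on a finite partition. By Jensen's inequality, this preserves the complexity bounds. Along suitable partitions the squares converge in $L_1$, so the left side of (a) converges. We may thus assume that the space is finite too.

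*Decomposition into levels.* Put $\gamma_j=2^j\rho$. Let $J\ge0$ be the first index with $\gamma_J\ge12\sqrt n\rho$ in Theorem 1, and the first with $\gamma_J\ge\sqrt b$ in Theorem 2. In both cases $J\le C\Lambda$, and $\gamma_j<12\sqrt n\rho$ for $j<J$. Write
$$u^2=(u\wedge\gamma_0)^2+\sum_{j<J}\big[(u\wedge\gamma_{j+1})^2-(u\wedge\gamma_j)^2\big]+(u^2-\gamma_J^2)_+.\tag{7}$$
The first term contributes at most $\rho^2$ to (a).

The $j$th term of the sum equals $3\gamma_j^2\psi(v)$, where $v=4u/\gamma_j-2$ and $\psi$ is as in Lemma 2.2. The class of these $v$ satisfies (6) with $k=144n\rho^2/\gamma_j^2\ge1$. Moreover,
$$\sum_j3\gamma_j^2\,\mathbf 1\{u>\gamma_j/2\}\le16u^2.$$
Apply Lemma 2.2 with $\lambda/32$ at each level. After subtracting $\frac\lambda2Pu^2$, the sum in (7) contributes at most $CJ\Lambda^2\rho^2/\lambda$.

The last term of (7) vanishes in Theorem 2. For Theorem 1, let $U=\max_{u\in\mathcal U}u$ and $a=2U\mathbf 1\{U>\gamma_J\}$. The map $t\mapsto(t^2-\gamma_J^2)_+$ is $a(z)$-Lipschitz on $[0,U(z)]$. Fix any $u$, and let $\Delta$ be as in Lemma 2.1 for $\mathcal U$. Where $U>\gamma_J$, either $U\le2u$, or $\Delta>U/2>6\sqrt n\rho$. Hence $Pa^2\le16(Pu^2+36\rho^2)$. Symmetrization and contraction now give
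$$\mathbb E\sup_u\pm(P-P_n)(u^2-\gamma_J^2)_+\le2\rho\sqrt{Pa^2}\le\frac\lambda2\min_uPu^2+\frac{C\rho^2}\lambda.$$
Adding the three contributions proves (a).

For (b), use $\mathbb E\hat L(\hat h)\le L^*$ to get $(1-\lambda)\mathbb EL(\hat h)\le L^*+C\Lambda^3\rho^2/\lambda$. Then take $\lambda=\min\{1/2,\Lambda^{3/2}\rho/\sqrt{L^*}\}$.

For (c), let $Z_r=\sup\{L(h)-\hat L(h):L(h)\le r\}$. Optimizing $\lambda$ in (a) gives $\mathbb EZ_r\le C(\Lambda^{3/2}\rho\sqrt r+\Lambda^3\rho^2)$. The losses involved have variance at most $br$. Apply Bousquet's inequality to $r=2^jb/n$ for $0\le j\le\lceil\log_2n\rceil$; there are at most $2\Lambda$ such values. With probability at least $1-\delta$, every $h$ then satisfies $L(h)-\hat L(h)\le C(\eta\sqrt{L(h)}+\eta^2)$. Solving for $L(h)$ finishes the proof. ∎

### 2.1 Related Results

**Special distributions.** For Gaussian inputs and linear classes, optimistic rates with sharp constants are known in terms of the Gaussian width [6, 7]. For the squared loss, bounds in terms of localized or offset complexities hold under small-ball, isometry or norm-equivalence conditions [8, 9, 10]. These can be sharper than Theorem 1 where they apply. Theorem 1 covers every distribution and every smooth loss.

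**Data-dependent dimensions.** Margin bounds can be stated in terms of the fat-shattering dimension of the sample [11]. That dimension is a maximum over subsets chosen after seeing the data, whereas the weights in (2) are chosen in advance.

**Learning under a fixed distribution.** Benedek and Itai [12] characterized learnability under a known distribution by finite covers. Running a separable-case learner on all labelings to obtain an agnostic learner is developed in [13]. A cover obtained that way has entropy of order $n$, too much to preserve a $1/n$ rate. Theorem 5 labels only a small subpopulation and then boosts.

**Techniques.** The level decomposition (7) follows work on restricted isometries [14]; see [15] for recent progress on the logarithms there. Lemma A.1 is the minimax form of boosting [16], used as in sample compression and disambiguation [17, 18]. Lemma A.2 combines the pinning argument of [19, 20] with Marton's coupling [21]. It is close in spirit to the equivalence of adaptive and oblivious adversaries in [22]. Lemma 2.1(i) is the classical equal-norm argument for type 2.

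## 3 Which Complexity Measures Give Optimistic Rates

Table 1 summarizes the picture. This section proves the negative statement in its first row and the necessity in its second. The third row is the subject of Section 4.

| Complexity | Uniform bound and ERM | Best learner, $P$ known |
|---|---|---|
| Expected, $\bar{\mathcal R}_n$ | not sufficient | not sufficient |
| Tilted, $\mathcal T_n$ | sufficient; necessary for the uniform bound | sufficient |
| Best surrogate, $\mathcal K_n$ | not sufficient for the uniform bound | necessary and sufficient |

*Table 1: Whether a complexity can replace $\mathcal R_n$ in (1), up to powers of $\log n$. Necessity holds for each pair $(\mathcal H,P)$.*

**The expected complexity is not sufficient.** Let $x$ be a uniformly random entry of a $d\times d$ array. Let $\mathcal H$ consist of the matrices with entries in $[-1,1]$ and trace norm at most $d\sqrt r$, where $r\ge1$. The matrix Bernstein inequality shows that, for $n\ge d\log(2d)$, the empirical Rademacher complexity has mean square $O(rd\log(2d)/n)$. The conjecture of [1] would thus give a separable rate of $\widetilde O(rd/n)$. The following elementary example rules this out.

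**Proposition 3.** *Let $\phi(t,y)=(t-y)^2/(1+(t-y)^2)$, which is bounded, Lipschitz and smooth. Let $rd\le n\le d^2$. For every learner there is $h^*\in\mathcal H$ such that, with labels $y=h^*(x)$, its expected risk is at least $\frac1{46}\sqrt{rd/n}$.*

*Proof.* Put $g=\lfloor d^2/n\rfloor$ and $s=\lfloor\sqrt{rd/g}\rfloor$. Then $s\ge1$ and $sg\le d$. Form $s$ groups of $g$ rows. Within each group, let the rows be equal to one vector of independent random signs, and set all other rows to zero. The rank is at most $s$, so the trace norm is at most $\sqrt{s\cdot sgd}\le d\sqrt r$.

Each sign occupies a fraction at most $1/n$ of the entries, so it goes unobserved with probability at least $1/4$. Any prediction of an unobserved sign has expected loss at least $1/4$. The expected risk is therefore at least $sg/(16d)\ge\sqrt{rd/n}/(32\sqrt2)$. ∎

Up to the constant, the same proof applies to the Huber loss, which is convex, Lipschitz and smooth.

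**The tilted complexity is necessary.** The squared loss already shows this.

**Proposition 4.** *Let $\mathcal H\subset L_2(P)$, let $\phi(t,y)=\frac H2(t-y)^2$, and let $\tau>0$. Suppose that*
$$\mathbb E\sup_{h\in\mathcal H}\big[L(h)-\hat L(h)-\lambda L(h)\big]\le H\tau^2/\lambda$$
*for all $\lambda\in(0,1]$ and all distributions with marginal $P$ and $\mathbb Ey^2<\infty$. Then $\tau\ge\mathcal T_n(\mathcal H,P)/\sqrt2$.*

*Proof.* Fix a weight with $\mathbb Ea^2\le1$ and a finite $\mathcal H_0\subset\mathcal H$. Take $y=Ma\sigma$, with $\sigma$ an independent sign. Expanding the square shows that the left side is at least
$$HM\,\bar{\mathcal R}_n(a\mathcal H_0)-\tfrac12H\lambda M^2-\tfrac12H\sum_{h\in\mathcal H_0}Ph^2.$$
Put $\lambda=\sqrt2\,\tau/M$, divide by $HM$, and let $M\to\infty$. This gives $\bar{\mathcal R}_n(a\mathcal H_0)\le\sqrt2\,\tau$. ∎

## 4 Optimistic Rates for Arbitrary Learners

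A learner may succeed where uniform convergence fails. For example, let $P$ be uniform on $N\gg n^2$ points, and let $\mathcal H$ consist of the indicators of sets of size at most $n$. Then $\mathcal T_n$ is of constant order, while the zero function shows that $\mathcal K_n\le\sqrt{n/N}$. We now prove that approximating the class in this way is the only gain available.

Let the label $y$ be a closed interval, possibly a point or all of $\mathbb R$. The *interval loss* $\operatorname{dist}(t,y)^2$ is convex and $2$-smooth. Define
$$\mathfrak M_n(\mathcal H,P)=\inf_{\text{learners}}\ \sup\ \mathbb EL(\tilde h),$$
where $\tilde h$ is the learner's output under this loss. The supremum is over distributions with marginal $P$ under which some $h\in\mathcal H$ has zero risk. Learners may be randomized, may know $P$, and may output any measurable function.

**Theorem 5.** *For every class $\mathcal H$ and every distribution $P$,*
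$$\frac{\mathcal K_n^2}{C\Lambda^4}\le\mathfrak M_n\le C\Lambda^3\mathcal K_n^2.$$
*Moreover, for each $\kappa>\mathcal K_n$ there is a finite class $\mathcal H'$ with the following property. For every non-negative $H$-smooth loss and every distribution with marginal $P$, ERM over $\mathcal H'$ satisfies*
$$\mathbb EL(\hat h)\le\inf_{h\in\mathcal H}L(h)+C\big(\Lambda^{3/2}\kappa\sqrt{HL^*}+\Lambda^3H\kappa^2\big).\tag{8}$$

*Proof.* Choose $\mathcal H'$ with value less than $\kappa$ in (4). Since $\sqrt\phi$ is $\sqrt H$-Lipschitz, the best risk in $\mathcal H'$ is at most $(\sqrt{L^*}+\sqrt H\kappa)^2$. Theorem 1(b) and Lemma 2.1(i) give (8), and with it the upper bound on $\mathfrak M_n$.

For the lower bound, fix a learner whose expected risk is at most $\rho^2>0$ on all separable distributions with marginal $P$. We show that $\mathcal K_n\le C\Lambda^2\rho$. Fix $h_0\in\mathcal H$ and put $M=4\sqrt n\rho$.

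*Step 1: large values.* Let $h\in\mathcal H$ and $P(B)\le1/n$. Compare two distributions. On $B$, one has label $\{h(x)\}$ and the other $\{h_0(x)\}$. Outside $B$, both have label $\mathbb R$. With probability at least $1/4$ the sample misses $B$, and the learner cannot tell them apart. The two risks of any predictor sum to at least $\frac12\mathbb E[(h-h_0)^2\mathbf 1_B]$. Hence $\mathbb E[(h-h_0)^2\mathbf 1_B]\le16\rho^2$. As in Lemma 2.1(ii), it follows that
$$P(|h-h_0|>M)\le\frac1n,\qquad \mathbb E\big[(h-h_0)^2\mathbf 1\{|h-h_0|>M\}\big]\le16\rho^2.\tag{9}$$

*Step 2: a cover at each scale.* Let $J=\lfloor\log_4n\rfloor$, $\gamma_j=2^{j+2}\rho$ and $p_j=4^{-j}$. We claim that for $0\le j\le J$ there is $\mathcal C_j\subset\mathcal H$ such that
$$\log|\mathcal C_j|\le Cnp_j\Lambda^2,\qquad \min_{c\in\mathcal C_j}P(|h-c|>4\gamma_j)\le8p_j\quad\text{for all }h\in\mathcal H.\tag{10}$$

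Drop the index $j$. The *grid labels* at $x$ are the intervals $h_0(x)+[i\gamma,(i+1)\gamma]$ for integers $|i|\le\sqrt n+1$. There are at most $4n$ of them. Define a reference experiment that does not depend on any target. Draw $n$ inputs from $P$. Independently give each the label $\mathbb R$ with probability $1-1/n$, and a uniformly random grid label otherwise. Let $\Pi$ be the law of this sample together with the learner's random seed. For an outcome $\omega$, let $g_\omega$ be the learner's output.

Now fix $h\in\mathcal H$ and put
$$e(\omega,x)=\mathbf 1\{|g_\omega(x)-h(x)|>2\gamma,\ |h(x)-h_0(x)|\le M\}.$$
Given a probability measure $Q\le P/p$, define a separable distribution as follows. Draw $x\sim P$ and select it with probability $p\,\frac{dQ}{dP}(x)$. If it is selected and $|h(x)-h_0(x)|\le M$, give it a grid label containing $h(x)$. Otherwise give it the label $\mathbb R$.

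The risk of $g_\omega$ under this distribution is at least $p\gamma^2\,Qe(\omega,\cdot)$, and $p\gamma^2=16\rho^2$. So the learner's guarantee gives $\mathbb E\,Qe(\omega,\cdot)\le1/16$.

With probability at least $1/2$, the sample has at most $2np$ grid labels. Let $\nu$ be the law of $\omega$ conditioned on this event. Then $\mathbb E_\nu Qe(\omega,\cdot)\le1/8$. Comparing label probabilities, and using $(1-1/n)^n\ge1/4$,
$$\nu\le K\,\Pi,\qquad K=8(4n^2)^{2np}.$$

We can thus apply Lemma A.1. Let $g$ be the pointwise median of the outputs of $T=\lceil18\Lambda\rceil$ independent reference experiments. By that lemma and (9), for each $h\in\mathcal H$ the event
$$E_h=\big\{P(|g-h|>2\gamma)\le4p\big\}$$
has probability at least $K^{-T}/2$. Call $h,h'$ separated if $P(|h-h'|>4\gamma)>8p$. Then $E_h$ and $E_{h'}$ are disjoint, so a separated family has at most $2K^T$ members. Since $np\ge1$, a maximal such family satisfies (10).

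*Step 3: the surrogate class.* Put $\mathcal C_{J+1}=\{h_0\}$, and write $[t]_\beta$ for $t$ clipped to $[-\beta,\beta]$. Let $\mathcal H'$ consist of all functions
$$h'=h_0+\sum_{j=0}^J[c_j-c_{j+1}]_{12\gamma_j},\qquad c_j\in\mathcal C_j.$$
A class of $N$ functions bounded by $\beta$ has $\mathcal R_n\le\beta\sqrt{2\log N/n}$. Therefore
$$\mathcal R_n(\mathcal H')\le C\sum_{j=0}^J\gamma_j\sqrt{p_j}\,\Lambda\le C\Lambda^2\rho.$$

Given $h$, choose the $c_j$ as in (10). Call level $j$ *bad* at $x$ if $|h(x)-c_j(x)|>4\gamma_j$. There are three cases.

* If $|h(x)-h_0(x)|>M$, then $|h(x)-h'(x)|\le25|h(x)-h_0(x)|$, because $\gamma_J\le M$.
* Otherwise level $J+1$ is not bad, because $M\le\gamma_{J+1}$. If no level is bad, nothing is clipped, and $|h(x)-h'(x)|\le4\gamma_0$.
* If the highest bad level is $j\le J$, the terms above $j$ are not clipped, and together with $h_0$ they sum to $c_{j+1}$. So $|h(x)-h'(x)|\le8\gamma_j+24\gamma_j$.

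By (9) and (10),
$$\|h-h'\|_{L_2(P)}^2\le C\rho^2+C\sum_{j=0}^Jp_j\gamma_j^2\le C\Lambda\rho^2.$$
Hence $\mathcal K_n\le C\Lambda^2\rho$. ∎

Theorem 1(b) gives $\mathfrak M_n\le C\Lambda^3\mathcal T_n^2$. Combining this with Theorem 5, we also obtain
$$\mathcal K_n\le C\Lambda^{7/2}\,\mathcal T_n.\tag{11}$$

## 5 Implications

### 5.1 Data-Dependent Bounds

The question in [1] also concerned empirical complexities. The tilted complexity can be read from the sample.

**Corollary 6.** *For every class, $\mathcal T_n^2\le\mathbb E\hat{\mathcal T}_n^2\le C\Lambda^{10}\mathcal T_n^2$. If $|h|\le\beta$ on $\mathcal H$ and $s\ge1$, then with probability at least $1-2e^{-s}$,*
$$\mathcal T_n\le2\hat{\mathcal T}_n+C\beta\sqrt{s/n}.$$

*Proof.* The first inequality is in Lemma 2.1. For the second, take $\kappa>\mathcal K_n$ and $\mathcal H'$ as in Theorem 5. Let $\mathcal G$ consist of the differences between each $h$ and a nearest $h'\in\mathcal H'$. Then $\sup_{\mathcal G}Pg^2\le\kappa^2$ and $\mathcal T_n(\mathcal G)\le\mathcal T_n+3\kappa$. By Lemma 2.1 and Cauchy–Schwarz,
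$$\hat{\mathcal T}_n(\mathcal H)\le3\kappa+\sup_{g\in\mathcal G}(P_ng^2)^{1/2}.$$
Theorem 1(a) with $\phi=t^2$ gives $\mathbb E\sup_{\mathcal G}P_ng^2\le2\kappa^2+C\Lambda^3(\mathcal T_n+3\kappa)^2$. Now use (11).

For the last claim, choose a weight $a$ within $\beta/\sqrt n$ of the supremum in (2), and put $a'=a\wedge\sqrt{n/s}$. Let $Y=\mathbb E_\sigma\sup_h\frac1n\sum_i\sigma_ia_i'h(x_i)$. Since $\mathbb E(a-a')\le\sqrt{s/n}$, we have $\mathbb EY\ge\mathcal T_n-2\beta\sqrt{s/n}$.

Deleting the $i$th point decreases $Y$ by an amount in $[0,\beta a_i'/n]$. So the Doob martingale of $Y$ has increments bounded by $\beta/\sqrt{ns}$ and conditional variances bounded by $\beta^2/n^2$. Bernstein's inequality for martingales gives $Y\ge\mathbb EY-C\beta\sqrt{s/n}$, except with probability $e^{-s}$. Likewise $\frac1n\sum_ia_i'^2\le4$, and hence $Y\le2\hat{\mathcal T}_n$, except with probability $e^{-s}$. ∎

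Substituting into Theorem 1(c) gives a fully empirical optimistic bound. With the smooth ramp loss of [1], it gives the corresponding margin bound.

### 5.2 Log-Concave Distributions

Under a log-concave distribution, no subpopulation makes a linear class much more complex. The conjectured rate then holds, even without a Lipschitz or boundedness assumption on the loss.

**Corollary 7.** *Let $P$ be log-concave on $\mathbb R^d$, and let $\mathcal H=\{\langle w,\cdot\rangle:w\in W\}$ for any bounded set $W$. Suppose $\bar{\mathcal R}_m(\mathcal H)\le\sqrt{R/m}$ for all $m\le n$. Then $\mathcal T_n\le C\Lambda^{3/2}\sqrt{R/n}$. Consequently, for every non-negative $H$-smooth loss and arbitrary labels,*
$$\mathbb EL(\hat h)\le L^*+C\Big(\Lambda^3\sqrt{\frac{HRL^*}n}+\Lambda^6\frac{HR}n\Big).$$

*Proof.* Borell's lemma [23] states that if $K$ is symmetric and convex with $P(K^c)=u<1$, then for $t\ge1$,
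$$P((tK)^c)\le(1-u)\Big(\frac u{1-u}\Big)^{(t+1)/2}.$$
Let $Q\le2^jP$ with $j\ge1$, and let $t=1+2j$. Considering $u\le1/3$ and $u>1/3$ separately gives $Q((tK)^c)\le3P(K^c)$.

Apply this to the sublevel sets of an even convex function $\varphi$ with $\varphi(0)=0$. We obtain $\mathbb E_Q\varphi(x)\le3\mathbb E_P\varphi(tx)\le\mathbb E_P\varphi(9jx)$. By taking even parts, $\mathbb E_Q\varphi(\sigma x)\le\mathbb E_P\varphi(9j\sigma x)$ for every convex $\varphi$. Replacing one summand at a time, the expected Rademacher complexity under $Q$ is at most $9j$ times that under $P$.

A subpopulation $B$ of probability $2^{-j}$ receives $N\sim\mathrm{Bin}(n,2^{-j})$ points. Hence
$$\bar{\mathcal R}_n(\mathbf 1_B\mathcal H)\le\frac{9j}n\,\mathbb E\sqrt{RN}\le9j\sqrt{\frac{R\,2^{-j}}n}\,\min\{1,\sqrt{n2^{-j}}\}.$$
Given a weight with $\mathbb Ea^2\le1$, split the space by increasing quantiles of $a$ into subpopulations $B_1,B_2,\dots$ with $P(B_j)=2^{-j}$. The supremum $\alpha_j$ of $a$ on $B_j$ is at most its infimum on $B_{j+1}$, so $\sum_j\alpha_j^22^{-j}\le2$. By Cauchy–Schwarz,
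$$\bar{\mathcal R}_n(a\mathcal H)\le\sum_j\alpha_j\bar{\mathcal R}_n(\mathbf 1_{B_j}\mathcal H)\le C\sqrt{\frac Rn}\Big(\sum_jj^2\min\{1,n2^{-j}\}\Big)^{1/2}\le C\Lambda^{3/2}\sqrt{\frac Rn}.\qquad∎$$

### 5.3 Random Matrices with Independent Rows

With $\phi=t^2$, Theorem 1 is a statement about quadratic empirical processes. For any class, writing $v=\sup_hPh^2$,
$$\max\{v,\mathcal T_n^2\}\le\mathbb E\sup_{h\in\mathcal H}\frac1n\sum_ih(x_i)^2\le2v+C\Lambda^3\mathcal T_n^2.$$
The lower bound follows from Jensen's inequality and Cauchy–Schwarz. For linear classes, this determines up to logarithms the root-mean-square norm of any matrix with i.i.d. rows, as an operator from any normed space into $\ell_2^n$.

We also obtain an embedding theorem. Let $P$ be isotropic and log-concave, and let $W$ be any set of unit vectors. Let $g=\mathbb E\sup_{w\in W}|\langle w,G\rangle|$ for a standard Gaussian $G$. By [24, 25], every isotropic log-concave $X$ satisfies $\mathbb E\|X\|\le C\log^C(2d)\,\mathbb E\|G\|$ in every norm. Given the signs, $m^{-1/2}\sum_{i\le m}\sigma_ix_i$ is isotropic and log-concave. So Corollary 7 and Theorem 1(a), applied to $W\cup\{0\}$, give
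$$\mathbb E\sup_{w\in W}\Big|\frac1n\sum_i\langle w,x_i\rangle^2-1\Big|\le C\log^C(2nd)\Big(\frac g{\sqrt n}+\frac{g^2}n\Big).$$
Up to logarithms, log-concave rows embed every set as well as Gaussian rows do. Sharper results are known when $W$ is the whole sphere [26] or $P$ is unconditional [27].

## 6 Discussion

A slow rate requires the class to be simple on the population as a whole. An optimistic uniform bound requires it to be simple on every subpopulation, at the sample size that subpopulation receives. Theorem 5 shows that the worst-case complexity in [1] is not an artifact of the proof: every class that admits an optimistic rate is close to one of small worst-case complexity.

Three matters remain open. We have not optimized the powers of $\log n$, and we do not claim that they are sharp. The lower bound of Theorem 5 identifies the best complexity term in a guarantee of the form (1) through the separable case; it does not give the minimax excess risk at each positive value of $L^*$. Finally, the surrogate class is not constructed efficiently, and it would be useful to know when it can be chosen to make ERM tractable.

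## Appendix A. Two Lemmas on Subpopulations

The law of $z$ on a subpopulation of probability $p$ is a probability measure $Q\le P/p$. Conversely, every such $Q$ arises by selecting $z$ with probability $p\,dQ/dP$. Both lemmas below assume a weak guarantee for every such $Q$ and deduce a strong one.

### A.1 Boosting against a Reference Measure

**Lemma A.1.** *Let $\Pi$ be a probability measure, let $e(\omega,z)\in[0,1]$ be jointly measurable, and let $1/n\le p\le1$. Suppose that for every probability measure $Q\le P/p$ there is a probability measure $\nu\le K\Pi$ with $\mathbb E_{\nu\times Q}\,e\le1/4$. Let $T=\lceil18\Lambda\rceil$, and draw $\omega_1,\dots,\omega_T$ independently from $\Pi$. Then, with probability at least $K^{-T}/2$,*
$$P\Big\{z:\frac1T\sum_{t=1}^Te(\omega_t,z)\ge\frac12\Big\}\le3p.\tag{12}$$

*Proof.* The densities of the measures $Q$ form a convex, weak-$*$ compact subset of $L_\infty(P)$. The measures $\nu$ form a convex set. The payoff is bilinear, and it is weak-$*$ continuous in the density. By the minimax theorem, a single $\nu\le K\Pi$ has $\mathbb E_{\nu\times Q}\,e<1/3$ for all $Q$.

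The set $S=\{z:\mathbb E_\nu e(\omega,z)\ge1/3\}$ has $P(S)<p$. Otherwise $P(\cdot\mid S)$ would be an admissible $Q$.

First draw the $\omega_t$ from $\nu$. By Hoeffding's inequality, each $z\notin S$ lies in the set in (12) with probability at most $e^{-T/18}\le p$. By Markov's inequality, (12) then holds with probability at least $1/2$. Finally, $\nu^T\le K^T\Pi^T$. ∎

### A.2 Adversarially Selected Subsamples

Let $\mathcal D$ be a non-empty family of finite sequences that is closed under permuting and deleting entries. The *rank* of a sequence is the length of its longest subsequence in $\mathcal D$.

**Lemma A.2.** *Let $P$ have finite support, let $m\ge1$, and let $0<q\le1/2$. Suppose that for every probability measure $Q\le P/q$, an i.i.d. sample of size $m$ from $Q$ has expected rank at most $m/2$. Put $C_0=3000$. Then for every integer $t\ge C_0(m\Lambda^2+qn)$,*
$$\Pr\{\operatorname{rank}(z_1,\dots,z_n)\ge t\}\le e^{-t/C_0}.$$

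*Proof.* Suppose instead that this event, $E$, has probability $e^{-s}$ with $s<t/C_0$. Condition on $E$, choose a subsequence in $\mathcal D$ of length $t$, and put it in uniformly random order. The result $\xi_1,\dots,\xi_t$ is exchangeable. By a union bound over the indices, its law has density at most $e^sn^t\le e^{t\Lambda}$ with respect to $P^t$.

*A nearly independent block.* Let $Q_j$ be the conditional law of $\xi_{j+1}$ given $\xi_1,\dots,\xi_j$, and put $\kappa_j=\mathbb E\,\mathrm{KL}(Q_j\|P)$. By exchangeability, $(Q_j)$ is a martingale. Hence
$$\kappa_i-\kappa_j=\mathbb E\,\mathrm{KL}(Q_i\|Q_j)\ge0\qquad(i\ge j).$$
The chain rule gives $\sum_{j<t}\kappa_j\le t\Lambda$, so $\kappa_j\le2\Lambda$ for $j\le t/2$.

Put $N=\lceil100\Lambda\rceil$, and note that $Nm\le t/2$. Some $j\in\{0,m,\dots,(N-1)m\}$ has $\kappa_{j+m}-\kappa_j\le1/50$. Fix this $j$. By Pinsker's inequality,
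$$\mathbb E\,\mathrm{TV}(Q_i,Q_j)\le\tfrac1{10}\qquad(j\le i<j+m).\tag{13}$$

*Its law is nearly that of a subpopulation.* Let
$$S(\xi_1,\dots,\xi_j)=\{z:Q_j(z)>P(z)/(2q)\},$$
and let $S=\emptyset$ for histories of probability zero. Always $P(S)\le2q$. Let $M$ be the maximum, over ordered $j$-tuples $I$ of distinct indices, of $\#\{i\notin I:z_i\in S(z_I)\}$. Without conditioning on $E$, independence gives $\mathbb Ee^M\le n^je^{4qn}$. Therefore
$$\mathbb E[M\mid E]\le s+j\log n+4qn\le t/20.$$
By exchangeability,
$$\mathbb E\,Q_j(S)=\frac{\mathbb E\,\#\{i>j:\xi_i\in S\}}{t-j}\le\frac{\mathbb E[M\mid E]}{t/2}\le\frac1{10}.\tag{14}$$
Define $Q=\mathbf 1_{S^c}Q_j+Q_j(S)P$. This is a probability measure determined by $\xi_1,\dots,\xi_j$. It satisfies $Q\le P/(2q)+P\le P/q$ and $\mathrm{TV}(Q,Q_j)\le Q_j(S)$.

*Coupling.* For $i=1,\dots,m$ in turn, generate $\zeta_i$ from $\xi_{j+i}$ using fresh randomness and a maximal coupling of $Q_{j+i-1}$ with $Q$. Given $\xi_1,\dots,\xi_j$, the $\zeta_i$ are i.i.d. with law $Q$. By (13) and (14), $\Pr\{\zeta_i\ne\xi_{j+i}\}\le1/5$. The entries that agree form a sequence in $\mathcal D$. So $\mathbb E\operatorname{rank}(\zeta_1,\dots,\zeta_m)\ge4m/5$, contradicting the hypothesis. ∎

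## Appendix B. Proof of Lemma 2.2

Put $m=\lceil256k\rceil$ and $p=m/n$. We may assume $p\le1/24$, since otherwise $k/n$ is bounded below and the lemma is trivial.

Let $Q\le P/p$. The corresponding subpopulation receives $\mathrm{Bin}(n,p)$ points, which is at least $m$ with probability at least $1/2$. By (6) and monotonicity, the expected Rademacher complexity of $m$ points from $Q$ satisfies
$$\bar{\mathcal R}_m(\mathcal V,Q)\le2\sqrt{k/m}\le\tfrac18.\tag{15}$$
Write $\operatorname{cl}(t)$ for $t$ clipped to $[0,1]$. We follow the three steps of the outline.

**Approximating the region where $v$ is large.** For a target $v$, give $z$ the label $0$ if $v(z)\le0$, the label $1$ if $v(z)\ge1$, and the label $*$ otherwise. For each sequence $\omega$ of $m$ labeled points, fix a function $g_\omega\in\{\operatorname{cl}(v'):v'\in\mathcal V\}$ that matches all labels $0$ and $1$, if one exists. Otherwise choose $g_\omega$ arbitrarily in that class. Put
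$$e(\omega,z)=g_\omega(z)\mathbf 1\{v(z)\le0\}+(1-g_\omega(z))\mathbf 1\{v(z)\ge1\}.$$

Suppose $\omega$ is drawn from $Q^m$ and labeled by $v$. Then $e(\omega,\cdot)$ vanishes on the sample. Symmetrization, contraction and (15) give $\mathbb E\,Qe(\omega,\cdot)\le1/4$. The law of this $\omega$ is at most $(3/p)^m\Pi$, where $\Pi$ draws $m$ points from $P$ with independent uniform labels.

Apply Lemma A.1, and let $\mu$ be the law of the set $A=\{z:\frac1T\sum_tg_{\omega_t}(z)>1/2\}$ under $\Pi^T$. This law does not depend on $v$. Call $A$ *good for $v$* if
$$P(A^c\cap\{v\ge1\})+P(A\cap\{v\le0\})\le3p.$$
The lemma shows that for every $v\in\mathcal V$,
$$\mu\{A:A\text{ is good for }v\}\ge\exp(-Ck\Lambda^2).\tag{16}$$

**Inside a fixed set.** Fix $A$ and the sign, and let $X_A=\sup_v\pm(P-P_n)[\psi(v)\mathbf 1_A]$. If $P(A)<k/n$, enlarge $A$ to a subpopulation of probability $k/n$ before applying (6). In either case,
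$$\mathbb EX_A\le2\sqrt{kP(A)/n}+2k/n.$$
The variances are at most $P(A)$. By Bousquet's inequality, with probability at least $1-e^{-s}$,
$$X_A\le\lambda P(A)+\frac{C(k+s)}{\lambda n}.\tag{17}$$

**Outside a fixed set.** Let $\mathcal V_A$ consist of the $v\in\mathcal V$ with $P(A^c\cap\{v\ge1\})\le3p$. Let $\mathcal D$ consist of the empty sequence and all sequences contained in $A^c\cap\{v\ge2\}$ for some $v\in\mathcal V_A$. Let $N_A$ be the rank of the sample.

For $v\in\mathcal V_A$, the function $f_v=\operatorname{cl}(v-1)\mathbf 1_{A^c}$ has $Pf_v\le3p$. So $Qf_v\le1/4$ whenever $Q\le P/(12p)$. For an i.i.d. sample $\zeta_1,\dots,\zeta_m$ from such a $Q$, symmetrization, contraction and (15) give
$$\frac1m\,\mathbb E\operatorname{rank}(\zeta_1,\dots,\zeta_m)\le\mathbb E\sup_{v\in\mathcal V_A}\frac1m\sum_if_v(\zeta_i)\le\frac14+\frac14.$$
(If $\mathcal V_A$ is empty, the rank is zero.) Lemma A.2 with $q=12p$ now shows that, with probability at least $1-e^{-s}$,
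$$N_A\le C(k\Lambda^2+s).\tag{18}$$

**Combining the steps.** Put $W_A=\lambda n(X_A-\lambda P(A))+N_A$. By (17) and (18), there is an absolute constant $C_1$ such that $\Pr\{W_A>C_1(k\Lambda^2+s)\}\le2e^{-s}$ for all $s\ge0$. Integrating,
$$\mathbb E\exp\big(W_A/(2C_1)\big)\le3\exp(k\Lambda^2/2).\tag{19}$$

Suppose $A$ is good for $v$. Then $v\in\mathcal V_A$ and $P(A)\le P(v>0)+3p$. The function $\psi(v)\mathbf 1_{A^c}$ has population mean at most $3p$ and sample mean at most $N_A/n$. Hence
$$\pm(P-P_n)\psi(v)-\lambda P(v>0)\le\frac{W_A}{\lambda n}+6p.$$
By (16), for every sample and every $v$,
$$\min_{A\text{ good for }v}W_A\le2C_1\log\int\exp\big(W_A/(2C_1)\big)\,d\mu(A)+Ck\Lambda^2.$$
The right side does not depend on $v$. By Jensen's inequality and (19), its expectation is at most $Ck\Lambda^2$. Since $p\le Ck/n$, the lemma follows. ∎
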